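# A Short Convergence Proof for Approximate Optimal Stopping in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short and complete proof of the theorem of Tsitsiklis and Van Roy on $Q$-learning with linear function approximation for discounted optimal stopping. The hypotheses are the original ones: a finite Markov chain with a unique, positive invariant distribution, linearly independent basis functions, and predetermined nonincreasing step sizes that are square summable but not summable. Probability is used only to count the transitions of the chain. A change of variables then turns the algorithm, along almost every trajectory, into a contraction with a vanishing error. Boundedness and convergence of the iterates follow from one scalar inequality, without any appeal to stochastic approximation theory.

## 1 INTRODUCTION

An optimal stopping problem is solved once the value of continuing is known at every state. When the states are too numerous for these values to be tabulated, one can try to fit them with a few basis functions. Tsitsiklis and Van Roy (1997) proposed to tune the weights of such a fit along a simulated trajectory, using a variant of the $Q$-learning algorithm of Watkins (1989). Their theorem states that the weights converge with probability 1, identifies the limit, and bounds its error.

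The averaged version of the algorithm is easy to analyze, because it is governed by a contraction. The difficulty lies in passing to the actual algorithm, whose noise is correlated over time and grows with iterates that are not known to be bounded. Both the original paper and its full-length sequel (Tsitsiklis and Van Roy, 1999) delegate this passage to a general theorem of Benveniste, Métivier, and Priouret (1990).

Other routes are now available. Liu, Chen, and Zhang (2025) prove boundedness by rescaling and compactness, and then obtain convergence from a differential equation, under an additional regularity condition on the step sizes. Qian et al. (2024), refining an argument of Bertsekas and Tsitsiklis (1996), divide time into blocks and construct an almost supermartingale for particular step size schedules. Zhang (2025) has formally verified this method for linear temporal-difference learning and tabular $Q$-learning. Bhandari, Russo, and Singal (2018) and Chen et al. (2019) address the different question of mean-square error bounds.

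The simplest earlier argument that we know for this kind of iteration is that of Liu, Xie, and Zhang (2026). It is stated for power-law step sizes, for which it also gives rates. Even in a Euclidean norm, where its smoothing step is unnecessary, it has four stages. One solves a Poisson equation with Lipschitz dependence on the weights, builds a corrected Lyapunov function and shifts it to be nonnegative, estimates its conditional drift, and applies an almost-supermartingale theorem of the type due to Robbins and Siegmund (1971).

In this paper, we prove the finite-state theorem of Tsitsiklis and Van Roy under its original hypotheses. The first of the four stages shrinks to a counting argument about the chain alone. The other three are replaced by one identity and the triangle inequality. We never take an expectation involving the iterates, and we need no separate proof that they are bounded.

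Several ingredients are borrowed. The contraction argument and the error bound are those of Tsitsiklis and Van Roy (1997, 1999). The counting result is a standard fact, which we reprove. Adding the future noise to the current iterate is the perturbed state method (Solo and Kong, 1995; Kushner and Yin, 2003, Chapter 6), and Chandak (2026) uses related auxiliary iterates for martingale noise. Deducing convergence path by path from a law of large numbers also has precedents, including Walk and Zsidó (1989) and Kouritzin (1996) for linear iterations, Liu, Chen, and Zhang (2025), and Karandikar, Rao, and Vidyasagar (2025). Our simplification comes from one observation: for a finite chain, the perturbation is a combination of finitely many fixed Lipschitz maps with coefficients tending to zero. Its Lipschitz constant on the *whole* parameter space therefore tends to zero, and the contraction absorbs it however large the iterates may be.

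## 2 OPTIMAL STOPPING PROBLEMS

Let $x_0,x_1,\ldots$ be a Markov chain on $S=\{1,\ldots,n\}$ with transition matrix $P=(p_{xy})$ and any initial distribution. Continuing at state $x$ earns $g(x)$, stopping there earns $G(x)$, and rewards are discounted by $\alpha\in(0,1)$. The value function is

$$J^*(x)=\sup_\tau E\left[\sum_{t=0}^{\tau-1}\alpha^t g(x_t)+\alpha^\tau G(x_\tau)\,\Big|\,x_0=x\right],$$

where $\tau$ ranges over stopping times. The value of continuing is the $Q$-function $Q^*=g+\alpha PJ^*$.

Bellman's equation (Bertsekas, 1995) reads $J^*=\max[Q^*,G]$, with the maximum taken componentwise. Hence

$$Q^*=FQ^*,\qquad\text{where}\quad FJ=g+\alpha P\max[J,G].$$

This is the only property of $Q^*$ that we use.

## 3 APPROXIMATING THE $Q$-FUNCTION

### 3.1 LINEAR FUNCTION APPROXIMATORS

Attach to each state a feature vector $\phi(x)\in\Re^K$, and let $\Phi$ be the $n\times K$ matrix with rows $\phi'(x)$, where a prime denotes transposition. The columns of $\Phi$ are the basis functions. We seek weights $r\in\Re^K$ for which $\Phi r$ is close to $Q^*$.

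### 3.2 THE APPROXIMATION ALGORITHM

A transition from $x$ to $y$ determines the update direction

$$h_{xy}(r)=\phi(x)\Big(g(x)+\alpha\max\big[\phi'(y)r,\,G(y)\big]-\phi'(x)r\Big).$$

Given step sizes $\gamma_t$ and any starting vector $r_0$, the algorithm follows one unending trajectory of the chain and sets

$$r_{t+1}=r_t+\gamma_t\,h_{x_tx_{t+1}}(r_t).$$

### 3.3 CONVERGENCE THEOREM

For an invariant distribution $\pi$ with positive entries, let $D=\mathrm{diag}(\pi)$ and $\|J\|_D^2=J'DJ$. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$ for the inner product $J'D\bar J$. The Euclidean norm on $\Re^K$ is written $\|\cdot\|$.

**Theorem 1 (Tsitsiklis and Van Roy, 1997)** *Assume that:*

*(a) The finite chain has exactly one invariant distribution $\pi$, and every entry of $\pi$ is positive.*

*(b) The columns of $\Phi$ are linearly independent.*

*(c) The sequence $\gamma_t$ is deterministic, nonnegative, and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

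*Then:*

*(a) With probability 1, the iterates $r_t$ converge.*

*(b) Their limit is the unique vector $r^*$ satisfying $\Pi F(\Phi r^*)=\Phi r^*$.*

*(c) The error of the limit obeys*

$$\|\Phi r^*-Q^*\|_D\le\frac{\|\Pi Q^*-Q^*\|_D}{\sqrt{1-\alpha^2}}\le\frac{\|\Pi Q^*-Q^*\|_D}{1-\alpha}.$$

The sharper constant in (c) is from Tsitsiklis and Van Roy (1999) and takes no extra work.

### 3.4 PROOF

Besides the contraction mapping theorem, we use two textbook facts. A martingale with bounded second moments converges with probability 1 (Williams, 1991, Chapter 12). By Dirichlet's test, $\sum_t\gamma_ta_t$ converges if $\gamma_t$ tends monotonically to zero and the partial sums of $a_t$ are bounded.

**The averaged step.** Jensen's inequality and $\pi'P=\pi'$ give

$$\|PJ\|_D^2\le\sum_{x,y}\pi(x)p_{xy}J^2(y)=\|J\|_D^2.$$

Each map $u\mapsto\max[u,G(y)]$ is 1-Lipschitz, so

$$\|FJ-F\bar J\|_D\le\alpha\big\|\max[J,G]-\max[\bar J,G]\big\|_D\le\alpha\|J-\bar J\|_D. \tag{1}$$

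Thus $\Pi F$ is a contraction of the range of $\Phi$. Since $\Phi$ is injective, exactly one $r^*$ satisfies $\Pi F(\Phi r^*)=\Phi r^*$.

The finitely many maps $h_{xy}$ are Lipschitz, so there is an $L>0$ such that each of them satisfies

$$\|h(r)-h(\bar r)\|\le L\|r-\bar r\|,\qquad \|h(r)\|\le L\big(1+\|r-r^*\|\big)\qquad\text{for all } r,\bar r. \tag{2}$$

The same bounds hold for their average

$$s(r)=\sum_{x,y}\pi(x)p_{xy}h_{xy}(r)=\Phi'D\big(F(\Phi r)-\Phi r\big).$$

We have $s(r^*)=0$, because $F(\Phi r^*)-\Pi F(\Phi r^*)$ is orthogonal to the range of $\Phi$. Writing $J=\Phi(r-r^*)$, we obtain from (1) and the Cauchy–Schwarz inequality that

$$(r-r^*)'s(r)=J'D\big(F(\Phi r)-F(\Phi r^*)\big)-\|J\|_D^2\le-(1-\alpha)\|J\|_D^2\le-3c\|r-r^*\|^2$$

for some constant $c>0$, since $\Phi'D\Phi$ is positive definite. Also $\|s(r)\|\le L\|r-r^*\|$. For $\gamma\ge0$, expanding the square therefore gives

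$$\|r+\gamma s(r)-r^*\|^2\le(1-6c\gamma+L^2\gamma^2)\|r-r^*\|^2.$$

Whenever $L^2\gamma\le 2c$ and $2c\gamma\le1$, it follows that

$$\|r+\gamma s(r)-r^*\|\le(1-2c\gamma)\|r-r^*\|\qquad\text{for all } r. \tag{3}$$

**Counting transitions.** Let $e_t\in\Re^n$ be the indicator vector of $x_t$. We claim that, with probability 1, the series

$$\sum_{t=0}^\infty\gamma_t\big(e_t(x)e_{t+1}(y)-\pi(x)p_{xy}\big),\qquad x,y\in S, \tag{4}$$

all converge. Call a random sequence $a_t$ *negligible* if $\sum_t\gamma_ta_t$ converges with probability 1. Sums and fixed linear images of negligible sequences are negligible.

The sequence $\xi_t(x,y)=e_t(x)\big(e_{t+1}(y)-p_{xy}\big)$ is bounded by 1 and has mean zero given $x_0,\ldots,x_t$. The partial sums of $\gamma_t\xi_t(x,y)$ thus form a martingale with second moments at most $\sum_t\gamma_t^2$, so $\xi_t(x,y)$ is negligible. By Dirichlet's test, $e_t(y)-e_{t+1}(y)$ is negligible too. Hence so is

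$$e_t(y)-e_{t+1}(y)+\sum_x\xi_t(x,y)=\big((I-P')(e_t-\pi)\big)(y).$$

The map $I-P'$ is injective on vectors whose entries sum to zero. Indeed, a nonzero such vector $v$ with $P'v=v$ would give a second invariant distribution $\pi+\theta v$ for small $\theta>0$. Applying a left inverse on this subspace shows that $e_t-\pi$ is negligible. The claim follows, since

$$e_t(x)e_{t+1}(y)-\pi(x)p_{xy}=\xi_t(x,y)+p_{xy}\big(e_t(x)-\pi(x)\big).$$

**Convergence.** Fix any trajectory on which the series (4) converge. The rest of the argument is deterministic. Let $b_t(x,y)$ be the tail of (4) from index $t$ onward, and define

$$R_t(r)=\sum_{x,y}b_t(x,y)h_{xy}(r),\qquad \epsilon_t=\sum_{x,y}|b_t(x,y)|.$$

Then $\epsilon_t\to0$, and $R_t$ satisfies (2) with $L\epsilon_t$ in place of $L$. Subtracting consecutive tails gives

$$\gamma_th_{x_tx_{t+1}}(r)=\gamma_ts(r)+R_t(r)-R_{t+1}(r).$$

In terms of the variable $z_t=r_t+R_t(r_t)$, the algorithm is therefore exactly

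$$z_{t+1}=z_t+\gamma_ts(z_t)+\gamma_t\big[s(r_t)-s(z_t)\big]+\big[R_{t+1}(r_{t+1})-R_{t+1}(r_t)\big]. \tag{5}$$

Put $d_t=\|z_t-r^*\|$ and $m_t=1+\|r_t-r^*\|$. The growth bounds in (2) give

$$\|z_t-r_t\|\le L\epsilon_tm_t,\qquad\|r_{t+1}-r_t\|\le L\gamma_tm_t.$$

In particular $m_t\le1+d_t+L\epsilon_tm_t$, so $m_t\le2(1+d_t)$ as soon as $L\epsilon_t\le1/2$. Apply (3) to $z_t+\gamma_ts(z_t)$ in (5), and the Lipschitz bounds to the two brackets. For all large $t$, this yields

$$d_{t+1}\le(1-2c\gamma_t)d_t+2L^2(\epsilon_t+\epsilon_{t+1})\,\gamma_t(1+d_t).$$

Fix $\delta\in(0,1)$. Eventually $2L^2(\epsilon_t+\epsilon_{t+1})\le c\delta$, and the last term is then at most $c\gamma_t(\delta+d_t)$. Thus, for all large $t$,

$$d_{t+1}-\delta\le(1-c\gamma_t)(d_t-\delta).$$

These factors $1-c\gamma_t$ are nonnegative, and their product tends to zero because $\sum_t\gamma_t=\infty$. Hence $\limsup_t d_t\le\delta$. As $\delta$ was arbitrary, $d_t\to0$, and

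$$\|r_t-r^*\|\le d_t+2L\epsilon_t(1+d_t)\to0.$$

This proves conclusions (a) and (b).

**The error bound.** The vector $\Phi r^*-\Pi Q^*=\Pi\big(F(\Phi r^*)-FQ^*\big)$ lies in the range of $\Phi$, so it is orthogonal to $\Pi Q^*-Q^*$. The Pythagorean theorem and (1) give

$$\|\Phi r^*-Q^*\|_D^2\le\alpha^2\|\Phi r^*-Q^*\|_D^2+\|\Pi Q^*-Q^*\|_D^2.$$

Rearranging, and using $\sqrt{1-\alpha^2}\ge1-\alpha$, proves (c). $\blacksquare$

## 4 CONCLUSION

We have proved the theorem of Tsitsiklis and Van Roy by reducing its probabilistic content to the convergence of the $n^2$ scalar series (4). No mixing estimate is used, so periodic chains are covered. The series involve only the chain and the step sizes. Under the hypotheses of Theorem 1, a single event of probability 1 therefore gives convergence for all rewards, discount factors, linearly independent basis functions, and starting vectors at once.

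Finiteness of the state space is used both to invert $I-P'$ on vectors with sum zero and to bound $R_t$. The argument does not replace the analysis of general state spaces in Tsitsiklis and Van Roy (1999), and we claim no rate of convergence.
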